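\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}_\ast}
\newcommand{\what}{\hat{\mathbf{w}}}
\newcommand{\wbar}{\bar{\mathbf{w}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
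\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sig}{\mathbf{\Sigma}}

\title{A Short Proof of the Bias--Variance Formula for Echo State Networks:\\ From the Normal Equations to the Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the asymptotic bias--variance formula of Moakher, Tiomoko, Louart and Liao for a ridge readout on concentrated features.
We add the test point to the training set and pair the normal equations with one well-chosen vector.
This gives an exact identity for the risk in which only two scalars need to be estimated.
No deterministic equivalent is quoted, and no product of random resolvents appears.
The proof covers every concentration exponent $q>0$, features with arbitrary mean, and misspecified teachers, and it gives the rate $N^{-1/2}$ under a moment of any order above two.
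The original statement leaves the normalization of the teacher unstated. We supply a weak one and show by example that some such condition is needed.
\end{abstract}

\section{Introduction}

An Echo State Network (ESN) passes a signal through a frozen recurrent reservoir and fits a linear readout to the resulting state~\cite{jaeger}.
Its test error is therefore that of ridge regression on a fixed feature map.
Two things set this problem apart from the textbook one: the coordinates of the features are dependent, and the target need not be a linear function of them, because the reservoir forgets part of its input.

Moakher, Tiomoko, Louart and Liao~\cite[Theorem~1]{source} state a formula for the bias and variance in this setting and sketch a proof.
Their companion paper~\cite[Appendix~A]{companion} gives details for sub-Gaussian concentration and bounded mean.
It expands the risk in the resolvent $\bQ$ of the sample covariance, and evaluates the terms by the Sherman--Morrison formula, the Hanson--Wright inequality, and deterministic equivalents of first and second order.

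Related results in random matrix theory (RMT) follow a similar plan.
For well-specified models, one finds an equivalent of $\bQ$ and then one of $\bQ\Sig\bQ$, where $\Sig$ is the feature covariance, by differentiation or by a second expansion~\cite{dw,hastie,bach}.
The closest result for misspecified models is due to Schr\"oder, Dmitriev, Cui and Loureiro~\cite{schroder}.
They assume centered student and teacher features with sub-Gaussian concentration, and pass through an anisotropic Marchenko--Pastur law and several multi-resolvent equivalents.
Dimension-free versions are proved in~\cite{cm,ms}.
More recently, \cite[Appendix~D.2]{yaakoubi} again treats ridge regression through second-order equivalents, and \cite{zhang} treats general convex problems by a cavity Hamilton--Jacobi argument.

Here we do not expand the risk. We derive a linear equation for it directly.
Several ingredients are known.
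The leave-one-out residual formula is classical in cross-validation~\cite{ghw}.
Inserting it into the optimality conditions goes back at least to El Karoui et al.~\cite{elkaroui}; see also~\cite{mai}.
Our trace computation adapts the argument of Bai and Zhou~\cite{baizhou}, with an added sample as in Yaskov~\cite{yaskov}.
Reading the limit as a ridge problem with a larger penalty is also standard~\cite{bach,cm,ms}.
What we have not found elsewhere is the test vector~\eqref{eq:g} and the resulting identity~\eqref{eq:key}, which replace the whole second-order analysis.

\paragraph*{Contributions.}
\begin{enumerate}
\item We prove the formula of~\cite{source} by one computation that serves for both bias and variance. Apart from linear algebra and the inequalities of H\"older and Minkowski, it uses only the Marcinkiewicz--Zygmund bound for sums of independent real variables.
\item We obtain explicit error bounds under exactly the two assumptions of~\cite{source}. The bound for the bias scales with the size of the teacher. We show that the bias formula can fail if the teacher is left unrestricted.
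\end{enumerate}

\paragraph*{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\ba\|_\bA^2=\ba^\top\bA\ba$.
Constants $C$ depend only on $\lambda$, an upper bound for $n/N$, and the constants of Assumption~\ref{as:conc}; constants $C_p$ may also depend on $p$.
For a random variable $X$ and a number $a$,
\[
X=O(a)\quad\text{means}\quad \|X\|_{L^p}\le C_p\,a\ \text{ for every finite } p\ge1 .
\]
By Minkowski and H\"older, such estimates can be added and multiplied.
For random $s\ge0$, we write $X=s\,O(a)$ if $|X|\le sX'$ for some $X'=O(a)$.

\section{Problem Setup and Assumptions}

We use the teacher--student model of~\cite{source}, with a fixed penalty $\lambda>0$, a fixed noise level $\sigma$, and $N\ge2$ training samples.

\begin{definition}[\textbf{Teacher and Features}]
The input $\bu\in\R^T$ has finite second moments. Its label is $y=\bth^\top\bu+\epsilon$, where $\bth$ is deterministic and $\epsilon$ is independent of $\bu$, with $\E\epsilon=0$ and $\E\epsilon^2=\sigma^2$.
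The student observes $\bz=F(\bu)$ for a deterministic measurable map $F\colon\R^T\to\R^n$.
\end{definition}

Ridge regression on raw inputs has $\bz=\bu$.
A linear ESN with a given reservoir runs $\bx_t=\mathbf{W}\bx_{t-1}+\bw_{\rm in}u_t$ from $\bx_0=\mathbf{0}$, and has $\bz=\bx_T=\bS\bu$ with $\bS=[\mathbf{W}^{T-1}\bw_{\rm in},\dots,\bw_{\rm in}]$.

\paragraph*{The ridge readout.}
Let $(\bz_i,y_i)$, $0\le i\le N$, be independent copies of $(\bz,y)$. Index $0$ is the test point. The readout minimizes $\frac1N\sum_{i=1}^N(y_i-\bz_i^\top\bw)^2+\lambda\|\bw\|^2$, so it equals
\[
\what=\frac1N\bQ\sum_{i=1}^N y_i\bz_i,\qquad \bQ=\Big(\frac1N\sum_{i=1}^N\bz_i\bz_i^\top+\lambda\bI\Big)^{-1}.
\]
This makes sense for any square-integrable label $y$ jointly distributed with $\bz$.

\begin{definition}[\textbf{Risk, Bias and Variance}]
For any such label, let $\cR[y]=\E(y_0-\bz_0^\top\what)^2$, with expectation over all $N+1$ samples. The risk, bias and variance are
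\[
\cR=\cR[\bth^\top\bu+\epsilon],\qquad \cB^2=\cR[\bth^\top\bu],\qquad
\cV=\cR[\epsilon]-\sigma^2=\frac{\sigma^2}{N^2}\sum_{i=1}^N\E(\bz_0^\top\bQ\bz_i)^2 .
\]
\end{definition}

This is the usual split with respect to the label noise, as in~\cite[Appendix~A.1]{companion}.
The next two assumptions are those of~\cite{source}.

\begin{assumption}[\textbf{Proportional Growth}]\label{as:dim}
$n,N\to\infty$ with $n/N\to\gamma\in(0,\infty)$.
\end{assumption}

\begin{assumption}[\textbf{Concentrated Features}]\label{as:conc}
There are $q,c_0,C_0>0$, not depending on $n$, such that $\mathbb{P}(|\varphi(\bz)-\E\varphi(\bz)|\ge t)\le C_0e^{-c_0t^q}$ for all $t>0$ and all $1$-Lipschitz $\varphi\colon\R^n\to\R$.
\end{assumption}

Neither assumption involves $\bth$, whereas the bias is quadratic in $\bth$.
A claim that the error in the bias tends to zero thus presupposes a normalization.
We use the following weak one, and only for that claim. Section~\ref{sec:example} shows that it cannot be omitted.

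\begin{assumption}[\textbf{Normalized Teacher}]\label{as:teacher}
For some deterministic vectors $\bv\in\R^n$ of bounded norm, the variables $(\bth^\top\bu-\bv^\top\bz)^2$ are uniformly integrable as $n$ varies.
\end{assumption}

This holds with $\bv=\mathbf{0}$ if $\bth^\top\bu$ has a bounded moment of some order above two. It holds with $\bv=\bth$ if $\bz=\bu$ and $\|\bth\|$ is bounded.
Nothing is assumed about $T$, about $\E\bz$, or about concentration of $\bu$ or of the whole data matrix.

\section{Main Theoretical Results}

Write $\Sig=\E[\bz\bz^\top]$, $\Sig_u=\E[\bu\bu^\top]$ and $\Sig_{uz}=\E[\bu\bz^\top]$. As in~\cite{source}, define $\delta\ge0$ and $\alpha$ by
\[
\delta=\frac1N\Tr(\Sig\bar\bQ),\qquad \bar\bQ=\Big(\frac{\Sig}{1+\delta}+\lambda\bI\Big)^{-1},\qquad
\alpha=\frac1N\Big\|\frac{\Sig\bar\bQ}{1+\delta}\Big\|_F^2 .
\]
We will work with
\[
\kappa=\lambda(1+\delta),\qquad \bA=\Sig+\kappa\bI,\qquad \bM=\Sig\bA^{-1}.
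\]
These matrices commute, $\mathbf{0}\preceq\bM\preceq\bI$, and $\bar\bQ=(1+\delta)\bA^{-1}$. Hence
\begin{equation}\label{eq:M}
\frac1N\Tr\bM=\frac{\delta}{1+\delta},\qquad \frac1N\Tr\bM^2=\alpha,\qquad \kappa\bM=\Sig-\bM\Sig .
\end{equation}
The first equation determines $\delta$ uniquely: as $\delta$ grows, its left side decreases to $0$ and its right side increases from $0$ to $1$.
Since $\bM^2\preceq\bM$, we have $1-\alpha\ge1/(1+\delta)$.

\begin{remark}\label{rem:L}
For a label $y$, put
\[
\bc=\E[y\bz],\qquad \wbar=\bA^{-1}\bc,\qquad \cL[y]=\E(y-\bz^\top\wbar)^2 .
\]
Thus $\wbar$ minimizes $\E(y-\bz^\top\bw)^2+\kappa\|\bw\|^2$.
Expanding the square shows that $\cL[\bth^\top\bu]$ is the bracket in~\eqref{eq:Bbar} below, and $\cL[\epsilon]=\sigma^2$.
So both halves of the theorem say that $\cR[y]\approx\cL[y]+\alpha\cR[y]$.
\end{remark}

\begin{theorem}[\textbf{Bias--Variance Formula}]\label{th:main}
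Let Assumptions~\ref{as:dim} and~\ref{as:conc} hold, and set
\begin{equation}\label{eq:Bbar}
\bar\cB^2=\frac1{1-\alpha}\Big[\bth^\top\Sig_u\bth-\frac{2\,\bth^\top\Sig_{uz}\bar\bQ\Sig_{uz}^\top\bth}{1+\delta}
+\frac{\bth^\top\Sig_{uz}\bar\bQ\Sig\bar\bQ\Sig_{uz}^\top\bth}{(1+\delta)^2}\Big].
\end{equation}
Then $\cR=\cB^2+\cV+\sigma^2$ and, for every $p>2$ and $\bv\in\R^n$,
\begin{equation}\label{eq:rates}
|\cB^2-\bar\cB^2|\le\frac{C_p}{\sqrt N}\Big(\|\bv\|^2+\|\bth^\top\bu-\bv^\top\bz\|_{L^p}^2\Big),\qquad
\Big|\cV-\frac{\sigma^2\alpha}{1-\alpha}\Big|\le\frac{C\sigma^2}{\sqrt N}.
\end{equation}
Under Assumption~\ref{as:teacher}, $\cB^2-\bar\cB^2\to0$.
\end{theorem}

\begin{proof}
Fix $p>2$ and any label $y=\bv^\top\bz+\eta$ with $\bv$ deterministic and $\eta\in L^p$. The variable $\eta$ may depend on $\bz$ in any way. Steps 1--4 show that
\begin{equation}\label{eq:goal}
\big|(1-\alpha)\cR[y]-\cL[y]\big|\le C_pN^{-1/2}\big(\|\bv\|^2+\|\eta\|_{L^p}^2\big),
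\end{equation}
and Step 5 deduces the theorem.

\medskip\noindent\textbf{Step 1: an exact identity.}
Define
\begin{equation}\label{eq:g}
\bg(\bw)=\bM(\bw-\wbar)-2\kappa\bA^{-1}\wbar,\qquad h(\bw)=\bg(\bw)^\top\bw,
\end{equation}
and
\[
r=y_0-\bz_0^\top\what,\qquad \ell=\bz_0^\top\bg(\what),\qquad d_k=\frac1N\bz_0^\top\bM^k\bQ\bz_0\quad(k=0,1,2).
\]
The vector $\bg$ is chosen so that $\bA\bg(\bw)=\Sig(\bw+\wbar)-2\bc$. For deterministic $\bw$, a difference of squares then gives
\[
\E(y-\bz^\top\bw)^2-\cL[y]=\bg(\bw)^\top\bA(\bw-\wbar)=\kappa h(\bw)-\bg(\bw)^\top(\bc-\Sig\bw).
\]
Given the training set, $r\bz_0$ has mean $\bc-\Sig\what$. Therefore
\begin{equation}\label{eq:pop}
\cR[y]-\cL[y]=\kappa\,\E h(\what)-\E[r\ell].
\end{equation}
(All expectations in this step are finite by the bounds of Step 4.)

Now add the test point to the training set, keeping the factor $1/N$. Call the new resolvent and readout $\bQ_+$ and $\bw_+$.
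Since $\bQ_+^{-1}\bQ\bz_0=(1+d_0)\bz_0$ and $\bQ_+^{-1}(\bw_+-\what)=r\bz_0/N$, we have
\begin{equation}\label{eq:update}
\bQ_+\bz_0=\frac{\bQ\bz_0}{1+d_0},\qquad
\bw_+-\what=\frac{r\,\bQ\bz_0}{N(1+d_0)},\qquad
y_0-\bz_0^\top\bw_+=\frac r{1+d_0}.
\end{equation}
The normal equations read $\lambda\bw_+=\frac1N\sum_{i=0}^N(y_i-\bz_i^\top\bw_+)\bz_i$.
Take their inner product with $(1+\delta)\bg(\bw_+)$.
As $\bw_+$ is symmetric in the $N+1$ samples, all terms of the sum have the same expectation. By~\eqref{eq:update},
\[
\frac{N}{N+1}\,\kappa\,\E h(\bw_+)
=\E\Big[\frac{(1+\delta)r}{1+d_0}\,\bz_0^\top\bg(\bw_+)\Big]
=\E\Big[\frac{(1+\delta)r}{1+d_0}\Big(\ell+\frac{d_1r}{1+d_0}\Big)\Big].
\]
Combining this with~\eqref{eq:pop} yields
\begin{equation}\label{eq:key}
\boxed{\;\cR[y]-\cL[y]
=\E\Big[\frac{(1+\delta)d_1}{(1+d_0)^2}\,r^2\Big]
+\E\Big[\frac{\delta-d_0}{1+d_0}\,r\ell\Big]
+\kappa\,\E\Big[h(\what)-\frac N{N+1}h(\bw_+)\Big].\;}
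\end{equation}
We will show that $d_0\approx\delta$ and $d_1\approx(1+\delta)\alpha$. The first term is then close to $\alpha\E r^2=\alpha\cR[y]$, and the other two are small.

\medskip\noindent\textbf{Step 2: elementary bounds.}
Integrating the tail in Assumption~\ref{as:conc} gives $\varphi(\bz)-\E\varphi(\bz)=O(1)$ for every $1$-Lipschitz $\varphi$.
In particular $\|\mathrm{Cov}(\bz)\|\le C$. With $\bmu=\E\bz$, all eigenvalues of $\Sig=\mathrm{Cov}(\bz)+\bmu\bmu^\top$ except the largest are thus at most $C$.
So $\Tr\bM\le1+Cn/\kappa$, and~\eqref{eq:M} gives $\delta\le(1+\delta)/N+Cn/(\lambda N)$.
Hence $\delta$, $\kappa$ and $(1-\alpha)^{-1}$ are bounded by a constant.

For a deterministic vector $\ba$ and matrix $\bB$,
\begin{equation}\label{eq:forms}
\ba^\top\bz=O(\|\ba\|_\bA),\qquad
\|\bB\bz\|^2-\E\|\bB\bz\|^2=O\big(\|\bB\|^2+\|\bB\|\,\|\bB\Sig^{1/2}\|_F\big).
\end{equation}
The first bound holds because $|\ba^\top\bmu|$ and $\sqrt\lambda\|\ba\|$ are at most $\|\ba\|_\bA$.
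For the second, let $\xi=\|\bB\bz\|$ and $\rho=\|\xi\|_{L^2}=\|\bB\Sig^{1/2}\|_F$.
We have $\xi-\E\xi=O(\|\bB\|)$ and $|\rho-\E\xi|\le\|\xi-\E\xi\|_{L^2}$, so $\xi-\rho=O(\|\bB\|)$. Now use $\xi^2-\rho^2=(\xi-\rho)^2+2\rho(\xi-\rho)$.

Next we claim that
\begin{equation}\label{eq:K}
K:=\|\bA^{1/2}\bQ\bA^{1/2}\|\le K'=O(1),\quad\text{with $K'$ depending only on }\bz_2,\dots,\bz_N .
\end{equation}
(For bounded $\bmu$, one can take $K'=\|\bA\|/\lambda$.)
Let $\bar\bz$ be the average of $\bz_2,\dots,\bz_N$. For every $\ba$,
\[
\|\ba\|_\bA^2\le C\|\ba\|^2+(\ba^\top\bmu)^2
\le\big(C+2\|\bar\bz-\bmu\|^2\big)\|\ba\|^2+2(\ba^\top\bar\bz)^2,
\]
and $(\ba^\top\bar\bz)^2\le\frac2N\sum_{i=1}^N(\ba^\top\bz_i)^2$.
So $\bA\preceq K'\bQ^{-1}$ with $K'=4+(C+2\|\bar\bz-\bmu\|^2)/\lambda$.
The Marcinkiewicz--Zygmund inequality~\cite[Section~10.3]{chow} gives $\|\sum_{i=1}^mX_i\|_{L^j}\le C_j\sqrt m\,\|X_1\|_{L^j}$ for i.i.d.\ centered real variables and $j\ge2$.
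Thus each of the $n$ coordinates of $\bar\bz-\bmu$ is $O(N^{-1/2})$, which proves~\eqref{eq:K}.
Note also that $\|\Sig^{1/2}\bQ\Sig^{1/2}\|\le K$, since $\Sig\preceq\bA$.

\medskip\noindent\textbf{Step 3: the two scalars.}
We show that
\begin{equation}\label{eq:d}
d_0=\delta+O(N^{-1/2}),\qquad d_1=(1+\delta)\alpha+O(N^{-1/2}).
\end{equation}
Let $t_k=\frac1N\Tr(\bM^k\Sig\bQ_+)$. These variables are symmetric in the $N+1$ samples, and $0\le t_k\le t_0\le nK/N=O(1)$.

By polarization, $4Nd_k=\|\bB_+\bz_0\|^2-\|\bB_-\bz_0\|^2$ with $\bB_\pm=\bQ^{1/2}(\bI\pm\bM^k)$.
Here $\|\bB_\pm\|\le2/\sqrt\lambda$, and $\|\bB_\pm\Sig^{1/2}\|_F\le2\sqrt{nK}$ because $\bM$ commutes with $\Sig$.
Applying~\eqref{eq:forms} conditionally on the training set gives $d_k=\frac1N\Tr(\bM^k\Sig\bQ)+O(N^{-1/2})$.
Replacing $\bQ$ by $\bQ_+$ costs at most $K/N$, since $\Sig^{1/2}(\bQ-\bQ_+)\Sig^{1/2}$ has rank at most one and norm at most $K$. So
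\begin{equation}\label{eq:dt}
d_k=t_k+O(N^{-1/2}).
\end{equation}
By~\eqref{eq:update} and~\eqref{eq:dt}, the estimate
\[
\frac1N\bz_i^\top\bM^k\bQ_+\bz_i=\frac{t_k}{1+t_0}+O(N^{-1/2})
\]
holds for $i=0$, and by symmetry for every $i$.
Multiply $\bI=\lambda\bQ_++\frac1N\sum_{i=0}^N\bQ_+\bz_i\bz_i^\top$ by $(1+\delta)\bM^k/N$ and take the trace.
Using $\kappa\bM^k=\bM^{k-1}\Sig-\bM^k\Sig$, we get for $k=1,2$
\begin{equation}\label{eq:t}
\frac{1+\delta}N\Tr\bM^k=t_{k-1}-t_k+\frac{(1+\delta)t_k}{1+t_0}+O(N^{-1/2})
=t_{k-1}+\frac{t_k(\delta-t_0)}{1+t_0}+O(N^{-1/2}).
\end{equation}
For $k=1$ the left side is $\delta$, so
\[
(\delta-t_0)(1+t_0-t_1)=(1+t_0)\,O(N^{-1/2})=O(N^{-1/2}).
\]
Since $t_1\le t_0$, this gives $t_0=\delta+O(N^{-1/2})$.
Then~\eqref{eq:t} with $k=2$ gives $t_1=(1+\delta)\alpha+O(N^{-1/2})$. Together with~\eqref{eq:dt}, this proves~\eqref{eq:d}.

\medskip\noindent\textbf{Step 4: the error terms.}
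The objectives minimized by $\what$ and $\wbar$ are nonnegative quadratics with Hessians $2\bQ^{-1}$ and $2\bA$.
Evaluate each at $\bv$, and use $\bA\preceq K\bQ^{-1}$. With $\eta_i=y_i-\bv^\top\bz_i$, this gives
\begin{equation}\label{eq:energy}
\|\what-\bv\|_\bA^2\le K\Big(\frac1N\sum_{i=1}^N\eta_i^2+\lambda\|\bv\|^2\Big),\qquad
\cL[y]+\|\wbar-\bv\|_\bA^2\le\E\eta^2+\kappa\|\bv\|^2 .
\end{equation}
These two bounds need only $\eta\in L^2$.
Put $s^2=\|\bv\|^2+\E\eta^2+\eta_0^2+\frac1N\sum_{i=1}^N\eta_i^2$.
By~\eqref{eq:energy}, each of
\[
\|\what\|,\qquad\|\wbar\|,\qquad\|\what-\bv\|_\bA,\qquad
\|\bg(\what)\|_\bA\le\|\what-\wbar\|_\bA+2\sqrt\kappa\,\|\wbar\|
\]
is $s\,O(1)$.
As $\bz_0$ is independent of $\what$, \eqref{eq:forms} shows that $r=\eta_0-\bz_0^\top(\what-\bv)$ and $\ell$ are also $s\,O(1)$.
Moreover, $\|\bQ\bz_0\|^2\le Nd_0/\lambda$ and~\eqref{eq:update} give $\|\bw_+-\what\|\le|r|/\sqrt{\lambda N}$. Hence $h(\what)=s^2O(1)$ and
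\[
h(\bw_+)-h(\what)=(\bw_+-\what)^\top\big(\bg(\what)+\bM\bw_+\big)=s^2O(N^{-1/2}).
\]
Insert these bounds and~\eqref{eq:d} into~\eqref{eq:key}, recalling that $d_0\ge0$. We obtain
\[
\cR[y]-\cL[y]=\alpha\cR[y]+\E\big[s^2\,O(N^{-1/2})\big].
\]
Since $p/2>1$ and $\|s^2\|_{L^{p/2}}\le\|\bv\|^2+3\|\eta\|_{L^p}^2$, H\"older's inequality gives~\eqref{eq:goal}.

\medskip\noindent\textbf{Step 5: conclusion.}
The residual $r$ is linear in the label, and its noise part has mean zero given all the inputs. So $\cR=\cR[\bth^\top\bu]+\cR[\epsilon]=\cB^2+\cV+\sigma^2$.
As $\cV$ depends on the noise only through $\sigma^2$, we may compute it with $\epsilon=\pm\sigma$.
Apply~\eqref{eq:goal} to $y=\bth^\top\bu$, and to $y=\epsilon$ with $\bv=\mathbf{0}$, and divide by $1-\alpha$. By Remark~\ref{rem:L}, this is~\eqref{eq:rates}.

The last assertion follows by truncation.
By linearity, $\cR[y]^{1/2}$ and $\cL[y]^{1/2}$ are seminorms in $y$.
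Both are at most $C\|y\|_{L^2}$, by~\eqref{eq:energy} with $\bv=\mathbf{0}$; indeed, symmetry and~\eqref{eq:K} give
\[
\E(\bz_0^\top\what)^2\le\E\|\what\|_\bA^2\le\E[Ky_1^2]\le\E K'\cdot\E y^2 .
\]
Take $y=\bth^\top\bu=\bv^\top\bz+\eta$ with $\bv$ from Assumption~\ref{as:teacher}.
For fixed $b$, apply~\eqref{eq:goal} to the label $\bv^\top\bz+\eta1_{\{|\eta|\le b\}}$. The triangle inequality then gives
\[
\limsup_{n\to\infty}\Big|\sqrt{(1-\alpha)\cR[y]}-\sqrt{\cL[y]}\Big|\le C\sup_n\|\eta1_{\{|\eta|>b\}}\|_{L^2}.
\]
The right side tends to $0$ as $b\to\infty$.
Since $\cL[y]$ is bounded by~\eqref{eq:energy} and $(1-\alpha)^{-1}\le C$, we conclude that $\cB^2-\bar\cB^2\to0$.
\end{proof}

For the two feature maps studied in~\cite{source}, the theorem takes the following form.

\begin{corollary}[\textbf{Raw Inputs and Linear ESNs}]
Let Assumptions~\ref{as:dim} and~\ref{as:conc} hold with $\bz=\bS\bu$ for a deterministic matrix $\bS$, and put $\bG=\bS\Sig_u^{1/2}$. Then
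\[
\bar\cB^2=\frac{\kappa^2}{1-\alpha}\,\big\|(\bG^\top\bG+\kappa\bI)^{-1}\Sig_u^{1/2}\bth\big\|^2 .
\]
The error $|\cB^2-\bar\cB^2|$ is at most $C\|\bth^\top\bu\|_{L^4}^2/\sqrt N$. If $\bS=\bI$, it is also at most $C\|\bth\|^2/\sqrt N$.
\end{corollary}

\begin{proof}
We have $\cL[\bth^\top\bu]=\|(\bI-\bG^\top(\bG\bG^\top+\kappa\bI)^{-1}\bG)\Sig_u^{1/2}\bth\|^2$, and the matrix in parentheses equals $\kappa(\bG^\top\bG+\kappa\bI)^{-1}$.
For the error bounds, take $p=4$ and $\bv=\mathbf{0}$ or $\bv=\bth$ in~\eqref{eq:rates}.
\end{proof}

\section{Insights and an Example}

\subsection{Why Is No Second-Order Equivalent Needed?}

Expanding the risk produces the double sum $N^{-2}\sum_{i,j}y_iy_j\,\bz_i^\top\bQ\Sig\bQ\bz_j$.
To evaluate it term by term, one must detach two samples from two resolvents and then find an equivalent of $\bQ\Sig\bQ$.

Step 1 instead writes the excess risk as $\bg(\what)^\top\bA(\what-\wbar)$, and uses the normal equations for the second factor only.
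The first factor is affine in the readout, so its response to one extra sample is exact and contains one resolvent.
That response is proportional to the test residual $r$. This is why the risk reappears on the right of~\eqref{eq:key}, and why the answer has the factor $1/(1-\alpha)$.
The argument never uses how $y$ depends on $\bz$, so signal, misspecification and noise are handled together.

The first-order analysis shrinks too.
Only normalized traces are needed, so there is no anisotropic law to prove.
Equation~\eqref{eq:t} is solved for the random traces themselves, so they need no separate concentration argument.

\subsection{Why Must the Teacher Be Normalized?}\label{sec:example}

If \cite[Theorem~1]{source} is read with no condition on the teacher, its bias formula is false, even for $\|\bth\|=1$ and $\Sig_u\preceq\bI$.
Let $\boldsymbol{\xi}\sim\mathcal{N}(\mathbf{0},\bI_n)$, and let $\beta$ be an independent Bernoulli variable with mean $e^{-n}$. Take $T=n+1$ and
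\[
\bu=\big(e^{n/2}\beta,\ (1-\beta)\boldsymbol{\xi}\big),\qquad \bth=(1,0,\dots,0),\qquad \bz=(1-\beta)\boldsymbol{\xi}.
\]
The features are the last $n$ inputs, as for a linear ESN whose reservoir is a shift register.

To check Assumption~\ref{as:conc}, let $\varphi$ be $1$-Lipschitz and $a=\E\varphi(\boldsymbol{\xi})$. Then $|\varphi(\mathbf{0})-a|\le\sqrt n$, and Gaussian concentration~\cite{ledoux} gives $\mathbb{P}(|\varphi(\boldsymbol{\xi})-a|\ge t)\le2e^{-t^2/2}$. So
\[
\mathbb{P}(|\varphi(\bz)-a|\ge t)\le2e^{-t^2/2}+e^{-n}1_{\{t\le\sqrt n\}}\le3e^{-t^2/2}.
\]
As $|\E\varphi(\bz)-a|\le e^{-n}\sqrt n\le1$, the assumption holds with the bound $3e^{-t^2/8}$.

Here $(\bth^\top\bu)\bz=\mathbf{0}$ identically. For the noiseless label we therefore have $\what=\wbar=\mathbf{0}$, so that $\cB^2=1$ and $\bar\cB^2=1/(1-\alpha)$.
But $\Sig=(1-e^{-n})\bI$ and $\kappa\le C$, so $\alpha$ stays bounded away from zero. Hence $\cB^2-\bar\cB^2\not\to0$.
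The teacher has put all its energy on a rare event where the features are atypical, which is what Assumption~\ref{as:teacher} excludes.

\section{Concluding remarks}

The bias--variance formula of~\cite{source} follows from the exact identity~\eqref{eq:key} and the two scalar estimates~\eqref{eq:d}.
The proof applies to any fixed feature map with concentrated output, with no restriction on the mean or the concentration exponent.

Like that formula, our result concerns the expected risk at a fixed $\lambda>0$.
The longer arguments of~\cite{schroder,cm,ms} also control the risk for a typical training set, and \cite{cm,ms} allow vanishing penalties.
It would be interesting to see whether the same identity shortens those proofs as well.

\end{document}
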